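\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fn}{\mathfrak n}
\newcommand{\cS}{\mathcal S}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\begin{document}

\title[Symmetries and cut loci of Carnot groups]{On fixed points of symmetries and cut loci of Carnot groups with two frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Carnot groups, symmetries, sub--Riemannian geodesics, cut locus}
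\subjclass[2020]{53C17, 53C22, 22E25}

\begin{abstract}
Hrdina, N\'avrat and Zalabov\'a found a Carnot group with growth vector $(4,7)$ whose geodesics from the origin either never return to the fixed points of rotations or never leave them. We prove this dichotomy, for normal or minimizing geodesics, for every symmetry $R$ of a Carnot group of any step such that the image of $R-1$ is abelian. For involutions, this condition is also necessary if the dichotomy is to hold for all invariant metrics. We then find the cut time of every geodesic and the cut locus in all Heisenberg--like Carnot groups with at most two frequencies. These include the whole one--parameter family of $(4,7)$ structures invariant under the same rotations. In one half of this family, every geodesic not contained in the fixed--point set returns to it, and its first return is its cut point.
\end{abstract}

\maketitle

\section{Introduction}

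Suppose that a symmetry fixes both ends of a geodesic but not the geodesic itself. Then it produces a second geodesic of the same length, so fixed--point sets are the first candidates for the cut locus. They give the right answer in the Heisenberg group and in the free group with growth vector $(3,6)$, \cite{Mya,MM17}, and they underlie a conjecture for all free groups of step two, \cite{RS}. In this paper we ask when geodesics can return to a fixed--point set, and we determine where they lose optimality in a class of groups that shows both kinds of behaviour.

Our starting point is the work of Hrdina, N\'avrat and Zalabov\'a \cite{HNZ} on a Carnot group with growth vector $(4,7)$ that approximates a planar mechanism. In coordinates $(x,\ell,y)\in\R\oplus\R^3\oplus\R^3$, the group $SO(3)$ acts by $(x,\ell,y)\mapsto(x,R\ell,Ry)$. The points fixed by some non--trivial rotation form the set
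$$C_\fn=\{(x,\ell,y):\ \ell\text{ and }y\text{ are linearly dependent}\}.$$
By \cite[Theorem 1]{HNZ}, a geodesic from the origin that meets $C_\fn$ at a positive time is contained in $C_\fn$. The cut time of these particular geodesics is found in \cite[Theorem 2]{HNZ}.

The cut times of the other geodesics are now known, also for the analogous groups with growth vector $(k+1,2k+1)$. They follow from the work of Li \cite{Li} and Li and Zhang \cite{LZ}. N\'avrat and Zalabov\'a \cite{NZ} obtained them by another method and extended the dichotomy to these groups. Montanari and Morbidelli \cite{MM24} found cut times and cut loci in the larger class of Reiter--Heisenberg groups. In all these examples the control rotates with a single frequency, and the cut time is its period. The results of \cite{LZ} apply to all so--called GM--groups, where strictly normal geodesics lose optimality after one period of the highest frequency. Outside that class, the only complete synthesis in step two that we know from the literature is the one for the $(3,6)$ group, \cite{Mya,MM17,Li,LZ}.

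The bracket of \cite{HNZ} is not the only one preserved by the above action. The invariant brackets are
\begin{equation}\label{family}
[(x,\ell),(x',\ell')]=\alpha(x\ell'-x'\ell)+\beta\,\ell\times\ell',\qquad \alpha,\beta\ge0,\quad\max(\alpha,\beta)=1,
\end{equation}
and \cite{HNZ} treats $\beta=0$. In general the controls rotate with two different frequencies. In Section \ref{sec2} we introduce a class of groups with two frequencies, of arbitrary rank and corank, which contains \eqref{family}, the Reiter--Heisenberg groups and the $(3,6)$ group. A determinant divides it into two types. The first type behaves like the groups in \cite{LZ,MM24}. In the second type, geodesics can stay optimal beyond the first period.

In Section \ref{sec3} we compute end points of geodesics by means of Li's reference function, \cite{Li}. Section \ref{sec4} contains the main step. For the second type, we show that the squared distance of almost every point is the unique saddle value of a function of two variables on an explicit domain. The reduction resembles the one used for regularized total least squares in \cite{BB}, and the use of Loewner's theory for distances in step two is due to \cite{Li}. Most of the work goes into controlling the second frequency.

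The main results are in Section \ref{sec5}. Theorem \ref{thm1} extends the dichotomy of \cite{HNZ}, for normal or minimizing geodesics, to symmetries $R$ in any step for which $R-1$ has abelian image. It also gives a converse for involutions. Theorem \ref{thm2} and Corollary \ref{cutlocus} give all cut times and the cut locus in every group with two frequencies. Theorem \ref{thm3} applies this to \eqref{family}. The dichotomy holds only for $\beta=0$, and for $\beta>\alpha$ a geodesic not contained in $C_\fn$ loses optimality exactly at its first return to $C_\fn$.

\section{Model Carnot groups with two frequencies}\label{sec2}

Let $V$ and $Z$ be Euclidean spaces, $m=\dim Z\geq1$, and let $[\,,]:V\times V\to Z$ be a skew--symmetric bilinear map. We consider $N=V\oplus Z$ with the product
$$(v,y)(v',y')=\bigl(v+v',\,y+y'+\tfrac12[v,v']\bigr)$$
and the left--invariant sub--Riemannian structure given by $V$. The origin is denoted by $o$. For $\theta\in Z$ we define $J_\theta\in\mathfrak{so}(V)$ by $\ip{J_\theta v}{v'}=\ip{\theta}{[v,v']}$.

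\begin{defn}
The group $N$ has \emph{two frequencies} with ratio $a\in[0,1)$ if, for every unit vector $\theta$, the spectrum of $-J_\theta^2$ contains $1$ and is contained in $\{1,a^2\}$.
\end{defn}

Up to scaling, these are the Heisenberg--like groups of \cite{GM,DDM} for which $J_\theta^2$ has at most two distinct eigenvalues. From now on $N$ is such a group. For $\theta\ne0$, let $E_\theta$ be the eigenspace of $-J_\theta^2$ with eigenvalue $|\theta|^2$. The orthogonal projection onto it is
$$P_\theta=-\frac{J_\theta^2+a^2|\theta|^2}{(1-a^2)|\theta|^2}.$$
This is smooth and even in $\theta$, so $n=\dim E_\theta$ is constant. Since $|\theta|^2P_\theta$ is quadratic in $\theta$, the formula
\begin{equation}\label{S}
\ip{S_v\theta}{\theta}=|\theta|^2\ip{P_\theta v}{v}=|\theta|^2|P_\theta v|^2
\end{equation}
defines a symmetric operator $S_v$ on $Z$. It is quadratic in $v\in V$, and $0\le S_v\le|v|^2$.

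\begin{lemma}\label{lemB}
Let $|\theta|=1$ and $v\perp E_\theta$, and put $B_v\eta=\frac{d}{dt}\big|_{t=0}P_{\theta+t\eta}v$. Then $B_v$ maps $Z$ into $E_\theta$, and
$$B_v^TB_v=S_v,\qquad S_{v+z}\theta=|z|^2\theta+B_v^Tz\quad\text{for }z\in E_\theta .$$
\end{lemma}

\begin{proof}
Differentiating $P_\theta^2=P_\theta$ shows that the derivative of $P_\theta$ maps $E_\theta$ into $E_\theta^\perp$ and $E_\theta^\perp$ into $E_\theta$. Since $S_v\theta=0$, formula \eqref{S} at $\theta+t\eta$ reads $t^2\ip{S_v\eta}{\eta}=t^2|B_v\eta|^2+o(t^2)$. Finally, the derivative of \eqref{S} for $v+z$ in the direction $\eta$ is $2\ip{S_{v+z}\theta}{\eta}=2\ip\theta\eta|z|^2+2\ip{B_v\eta}{z}$.
\end{proof}

We say that $N$ is of \emph{type I} if $\det S_v\neq0$ for some $v$, and of \emph{type II} otherwise.

\begin{lemma}\label{types}
In type I, every singular $S_v$ has rank less than $n$. In type II, $\rank S_v\le n<m$ for all $v$. In this case let $\sigma(v)$ be the $n$--th largest eigenvalue of $S_v$, counted with multiplicity. Then almost every $v$ satisfies
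\begin{equation}\label{genv}
\sigma(v)>0,\qquad\text{and}\qquad \sigma(v)<|v|^2\ \text{ if }a>0 .
\end{equation}
\end{lemma}

\begin{proof}
A singular $S_v$ has rank at most $n$ by Lemma \ref{lemB}. Project the vector bundle $\{(\theta,v):|\theta|=1,\ P_\theta v=0\}$ to $V$. The image is $\{\det S_v=0\}$. The differential at $(\theta,v)$ has image $E_\theta^\perp+B_v(Z)$, so it is onto if and only if $\rank S_v=n$. In type I the image of the projection has empty interior, so this never happens. In type II the projection is onto, and Sard's theorem gives $\rank S_v=n$ for almost every $v$. In particular $n<m$.

If $a>0$ and $v\neq0$, then $\theta\mapsto J_\theta v$ embeds $Z$ into $v^\perp$, so $m<\dim V$. By \eqref{S}, the quadratic form $n|v|^2-\tr S_v$ has trace $n(\dim V-m)\neq0$. Its zero set is therefore null, and in type II it contains every $v$ with $\sigma(v)=|v|^2$.
\end{proof}

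\begin{prop}\label{models}
Every sub--Riemannian Carnot group with layers $\R\oplus\R^3$ and $\R^3$ that is invariant under $(x,\ell,y)\mapsto(x,R\ell,Ry)$, $R\in SO(3)$, is equivariantly isometric to a group $N_{\alpha,\beta}$ with the bracket \eqref{family} and the standard metric. These groups have two frequencies. For $v=(x,\ell)$ we have:
\begin{enumerate}
\item if $\alpha>\beta$, then $a=\beta$, $n=2$, $S_v=x^2+\ell\ell^T$, and the type is I;
\item if $\alpha=\beta$, then $n=4$, $S_v=|v|^2$, and the type is I;
\item if $\alpha<\beta$, then $a=\alpha$, $n=2$, $S_v=|\ell|^2-\ell\ell^T$, the type is II, and $\sigma(v)=|\ell|^2$.
\end{enumerate}
\end{prop}

\begin{proof}
We have $\wedge^2(\R\oplus\R^3)\cong\R^3\oplus\R^3$. By Schur's lemma, the metric and the bracket take the stated form after multiplying $x,\ell,y$ by non--zero constants. Then
$$J_\theta(x,\ell)=(-\alpha\ip\theta\ell,\ \alpha x\theta+\beta\,\theta\times\ell).$$
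This operator rotates the plane spanned by $(1,0)$ and $(0,\theta)$ with frequency $\alpha|\theta|$, and the orthogonal plane with frequency $\beta|\theta|$. The rest follows from \eqref{S}.
\end{proof}

\begin{rem}
Groups of Heisenberg type are of type I. So are the Reiter--Heisenberg groups, where $a=0$, $v=(X,\xi)\in\R^{m\times p}\oplus\R^p$ and $S_v=|\xi|^2+XX^T$. The $(3,6)$ group is of type II with $a=0$. With the cross product of $\R^7$, formula \eqref{family} for $\alpha<\beta$ gives groups of type II with growth vector $(8,15)$. One may also add to $V$ any Clifford module of $Z$, with the action multiplied by $a$, without changing the type.
\end{rem}

\section{Control problem and end points of geodesics}\label{sec3}

The normal geodesics of $N$ from $o$ are the solutions of
\begin{equation}\label{ham}
\dot v=u,\qquad\dot y=\tfrac12[v,u],\qquad\dot u=J_\lambda u,\qquad v(0)=0,\quad y(0)=0,
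\end{equation}
with initial covector $(u(0),\lambda)\in V\oplus Z$. In $N$ we simply call them geodesics, and \emph{optimal} means length minimizing. If $J_\lambda u(0)=0$, we get a \emph{line} $(tu(0),0)$, which is optimal for all times. We use the following standard facts, see \cite[Theorem 8.72 and Chapters 12, 13]{ABB}.
\begin{enumerate}
\item[(F1)] Every point is joined to $o$ by a length minimizer. In step two, every minimizer is a normal geodesic.
\item[(F2)] Let a geodesic $\gamma$ without abnormal segments be optimal on $[0,T]$. If $T$ is a conjugate time, or if another optimal geodesic reaches $\gamma(T)$, then $T$ is the cut time of $\gamma$.
\item[(F3)] If $\gamma$ is optimal on $[0,T]$ and $t<T$, then $\gamma$ is the only optimal geodesic to $\gamma(t)$. This follows from (F1) and analyticity.
\end{enumerate}
Limits of optimal geodesics are optimal, because the distance is continuous.

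\begin{lemma}\label{abn}
A geodesic other than a line has no abnormal segments and determines its initial covector.
\end{lemma}

\begin{proof}
If either claim fails, then $J_\eta u=0$ on an interval for some $\eta\ne0$, and hence also $J_\eta J_\lambda u=0$. For $a>0$ the operator $J_\eta$ is invertible, so $u=0$. For $a=0$, differentiate $J_\eta^3=-|\eta|^2J_\eta$ in the direction $\lambda$ and apply the result to $u$. This gives $|\eta|^2J_\lambda u=0$, so the geodesic is a line.
\end{proof}

Unless stated otherwise, geodesics are parametrized on $[0,1]$, and we write
$$\theta=\frac\lambda{2\pi},\qquad s=|\theta|^2,\qquad w=u(\tfrac12),\qquad v=v(1),\qquad\tau=2\pi y(1).$$
We refer to $(v,\tau)$ as the end point. The length is $|w|$. With $\sinc t=\sin t/t$, integration of \eqref{ham} gives
\begin{equation}\label{vw}
v=\sinc(\pi\sqrt s)\,P_\theta w+\sinc(a\pi\sqrt s)\,(w-P_\theta w),
\end{equation}
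and $v=w$ if $\theta=0$. We call the geodesic \emph{resonant} if $\sqrt s$ or $a\sqrt s$ is a positive integer. By \eqref{vw}, $(v,\theta)$ are smooth coordinates on the set of non--resonant covectors. Put $h(t)=t\cot t$, $h(0)=1$, and
\begin{gather*}
\psi_c(s)=\frac{1-h(c\pi\sqrt s)}{s}=\sum_{k\ge1}\frac{2c^2}{k^2-c^2s},\qquad\chi=\psi_1-\psi_a,\qquad g(s)=s\psi_a(s),\\
\Psi_v(s)=|v|^2\psi_a(s)+\chi(s)S_v=\psi_a(s)\,(|v|^2-S_v)+\psi_1(s)\,S_v .
\end{gather*}
Primes on these functions denote derivatives in $s$. For a non--resonant geodesic we set
\begin{equation}\label{mu}
q=\ip{S_v\theta}\theta,\qquad\mu=\ip{\Psi_v'(s)\theta}{\theta}=|v|^2s\psi_a'+q\chi' .
\end{equation}
Since $\psi_c'>0$ for $c>0$, we have $\mu\ge0$, with equality only for lines. The next statement specializes results of \cite{Li}, see also \cite[Theorem 2]{LZ}.

\begin{prop}\label{nonres}
A non--resonant geodesic satisfies
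\begin{equation}\label{end}
\tau=(\mu+\Psi_v(s))\theta=(|v|^2g'+q\chi'+\chi S_v)\theta,\qquad|w|^2=|v|^2+s\mu+\ip\tau\theta .
\end{equation}
If $s<1$, it is optimal.
\end{prop}

\begin{proof}
Among horizontal curves from $o$ with given $v(1)=v$, the geodesic is a critical point of
$$A_\theta=\int_0^1|u|^2dt-2\ip\theta\tau=\int_0^1\ip{u(t)-2\pi J_\theta v(t)}{u(t)}\,dt .$$
Along the geodesic, $u(t)-2\pi J_\theta v(t)=u(0)=e^{-\pi J_\theta}w$. By \eqref{vw}, the critical value is
$$\ip{u(0)}v=h(\pi\sqrt s)|P_\theta v|^2+h(a\pi\sqrt s)|v-P_\theta v|^2=|v|^2-\ip{\Psi_v(s)\theta}\theta .$$
We differentiate this in $\theta$ with $v$ fixed. By criticality, only the explicit dependence of $A_\theta$ on $\theta$ contributes, so $-2\tau=-2(\Psi_v+\mu)\theta$. The formula for $|w|^2=A_\theta+2\ip\theta\tau$ follows.

By Wirtinger's inequality, the quadratic part of $A_\theta$ on loops $\xi$ in $V$ is at least $(1-\sqrt s)\int|\dot\xi|^2$. So for $s<1$ the geodesic minimizes $A_\theta$. Hence it minimizes the energy among curves with the same end point.
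\end{proof}

\begin{prop}\label{res}
Geodesics with $|\theta|=1$ are optimal. For fixed $\theta$ they are parametrized by arbitrary $v\perp E_\theta$ and $z=P_\theta w\in E_\theta$, and
\begin{equation}\label{endres}
\tau=\bigl(g'(1)|v|^2+\tfrac12|z|^2\bigr)\theta+B_v^Tz .
\end{equation}
\end{prop}

\begin{proof}
The parametrization follows from \eqref{vw}. Keep $w$ fixed, replace $\theta$ by $r\theta$, and let $r\to1^-$. These geodesics are optimal. Their horizontal end points are $v_r+z_r$, where $v_r\perp E_\theta$, $v_r\to v$ and $z_r=\sinc(\pi r)z$. We have
$$\sinc(\pi r)\sim1-r,\qquad\chi(r^2)\sim(1-r)^{-1},\qquad\chi'(r^2)\sim\tfrac12(1-r)^{-2},$$
and $q=r^2|z_r|^2$. So \eqref{endres} is the limit of \eqref{end}, by Lemma \ref{lemB}.
\end{proof}

\section{Reduction to two variables}\label{sec4}

In this section $N$ is of type II. Put $b=\min(4,a^{-2})$, with $b=4$ if $a=0$. For a non--resonant geodesic let
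\begin{equation}\label{Lambda}
\Lambda=\mu+|v|^2\psi_a(s)+\sigma(v)\chi(s).
\end{equation}
This is the eigenvalue of $\mu+\Psi_v(s)$ on the eigenspace of $S_v$ with eigenvalue $\sigma(v)$. Our candidates for optimal geodesics with $s>1$ form the set
$$\cS=\{(v,\theta):\ 1<s<b,\ \ \mu>0,\ \ \Lambda\le0\}.$$

\begin{lemma}\label{est}
On $\cS$ we have $\sigma(v)>0$, $s<2.1$, $\chi<0<\chi'$ and $s\chi''+2\chi'<0$. If $a>0$, then $\delta=a^{-2}-s$ and $\rho=-\chi/\chi'$ satisfy
$$\delta\ge2(s-1),\qquad\rho+\rho^2/\delta<s .$$
\end{lemma}

\begin{proof}
By homogeneity we may assume $|v|=1$, so that $\sigma\le1$ and $q\le s$. Since $\mu>0$ and $\psi_a\ge0$, the inequality $\Lambda\le0$ gives $\sigma>0$ and $\chi<0$. Hence $\mu+\psi_1\le\Lambda\le0$. If $\chi'\le0$, then $\mu\ge s\psi_1'$ by \eqref{mu}, and so $(s\psi_1)'\le0$. But $(s\psi_1)'=\sum2k^2/(k^2-s)^2>0$. Thus $\chi'>0$. With $\ep=s-1$ we obtain
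\begin{equation}\label{key}
s\psi_a'\le\mu\le-\psi_1=\frac2\ep-\Sigma,\qquad\Sigma=\sum_{k\ge2}\frac2{k^2-s}\ge\sum_{k\ge2}\frac2{k^2-1}=\frac32 .
\end{equation}
The function $\psi_1$ increases on $(1,4)$, and $\psi_1(2.1)\ge-\frac2{1.1}+\frac2{1.9}+\frac56>0$. So $s<2.1$. Then $k^2-s\ge\frac34k^2$ for $k\ge3$, and
$$\frac14(s\psi_1)''=\sum_{k\ge1}\frac{k^2}{(k^2-s)^3}\le-\frac1{1.1^3}+\frac4{1.9^3}+\frac{64}{27}\sum_{k\ge3}k^{-4}<-0.75+0.59+0.05<0 .$$
As $g''\ge0$, this gives $s\chi''+2\chi'=(s\psi_1)''-g''<0$.

Now let $a>0$ and $\kappa=\ep/\delta$. Since $\psi_a'\ge2/\delta^2$, inequality \eqref{key} yields
$$\kappa^2\le\frac{\ep(1-3\ep/4)}{1+\ep}<0.21 .$$
The last step holds because $0.75\ep^2-0.79\ep+0.21$ has negative discriminant. Hence $\kappa<0.46$, $\delta\ge2\ep$ and $1-a^2\ge3\ep/(1+3\ep)$. Comparing the terms with $k\ge2$ in the series for $\psi_a$ and $\psi_1$, we get
$$-\chi\le\frac2\ep+\frac2\delta-(1-a^2)\Sigma,\qquad\chi'\ge\frac2{\ep^2}-\frac2{\delta^2}.$$
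Moreover $\frac{9\ep^2}{4(1+3\ep)}\ge\frac23\ep-\frac19$, which is equivalent to $(3\ep-2)^2\ge0$. Therefore
$$0<\frac\rho\ep\le\frac{1+\kappa-\frac{9\ep^2}{4(1+3\ep)}}{1-\kappa^2}\le\frac{1.46+\frac19-\frac23\ep}{0.79}\le2-\frac56\ep .$$
On $[0,1.1]$, the functions $\ep(1-\frac56\ep)$ and $\ep(2-\frac56\ep)^2$ have their maxima at $0.6$ and $0.8$, respectively. So
$$\rho+\frac{\rho^2}\delta-\ep\le\ep\Bigl(1-\frac56\ep\Bigr)+\kappa\ep\Bigl(2-\frac56\ep\Bigr)^2\le\frac3{10}+0.46\cdot\frac{64}{45}<1,$$
which is the last claim.
\end{proof}

We call a point $(v,\tau)$ \emph{generic} if $v$ satisfies \eqref{genv} and $\tau$ has a non--zero component in every eigenspace of $S_v$. Fix such a point. Let $0=\sigma_0<\sigma_1<\cdots$ be the distinct eigenvalues of $S_v$, so that $\sigma_1=\sigma(v)$. Let $\tau_i$ be the corresponding components of $\tau$. For \emph{independent} variables $s\in\R$ and $\mu>0$, put
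$$\Lambda_i(s,\mu)=\mu+(|v|^2-\sigma_i)\psi_a(s)+\sigma_i\psi_1(s),\qquad
\Phi(s,\mu)=|v|^2+s\mu+\sum_i\frac{|\tau_i|^2}{\Lambda_i(s,\mu)} .$$
In terms of $\theta=\sum\tau_i/\Lambda_i$ we have
\begin{equation}\label{crit}
\Phi_\mu=s-|\theta|^2,\qquad\Phi_s=\mu-\ip{\Psi_v'(s)\theta}\theta .
\end{equation}
Since all $\tau_i\ne0$, equation \eqref{end} forces all $\Lambda_i\neq0$. Thus \emph{the non--resonant geodesics to $(v,\tau)$ correspond bijectively to the critical points of $\Phi$ with non--resonant $s$, and their squared lengths are the critical values.}

For $s<1$ all $\Lambda_i$ are positive. On $(1,b)$ we have $\Lambda_0>0$, while $\Lambda_1$ increases from $-\infty$ to $+\infty$ by \eqref{genv}. Let $s_*(\mu)$ be the zero of $\Lambda_1$ in $(1,b)$. Since $\Lambda_i=\Lambda_0+\sigma_i\chi$, we have $\Lambda_i\le\Lambda_1<0$ on $(1,s_*)$ for $i\ge1$. At $s=1$ these $1/\Lambda_i$ extend analytically with value zero. So $\Phi$ is analytic on
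$$D=\{(s,\mu):\ \mu>0,\ s<s_*(\mu)\}.$$

\begin{lemma}\label{saddle}
The function $\Phi$ has exactly one critical point in $D$. Its value there is strictly smaller than at any other critical point with $\mu>0$.
\end{lemma}

\begin{proof}
We first fix $\mu$. The meromorphic function $f=-\sum|\tau_i|^2/\Lambda_i$ of $s$ is real on the real axis and maps the upper half--plane into itself. Its poles $p_1<p_2<\cdots$ are real, and $p_1=s_*$. The integral representation of such functions, \cite[Chapter II]{Don}, gives
\begin{equation}\label{pick}
\frac{f(s)-f(t)}{s-t}=c_0+\sum_{j\ge1}\frac{c_j}{(p_j-s)(p_j-t)},\qquad c_0\ge0,\quad c_j>0 .
\end{equation}
Hence $\Phi_{ss}=-f''<0$ on $D$. Also $\Phi\to-\infty$ as $s\to-\infty$ and as $s\to s_*^-$. So $\Phi(\cdot,\mu)$ has a unique critical point $s(\mu)<s_*$. It is a maximum, and $M(\mu)=\Phi(s(\mu),\mu)$ is smooth. Critical points of $\Phi$ in $D$ correspond to critical points of $M$, and
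$$M''=(\Phi_{ss}\Phi_{\mu\mu}-\Phi_{s\mu}^2)/\Phi_{ss}.$$

We have $M(\mu)\ge\Phi(\frac12,\mu)\ge\mu/2$. For every $s<0$ we also have
$$M(\mu)\ge s\mu+\frac{|\tau|^2}{\mu+|v|^2\psi_1(s)},$$
and $\psi_1(s)\to0$ as $s\to-\infty$. Thus $M\to\infty$ at both ends of $(0,\infty)$, and $M$ attains its minimum.

Next we show that $M''>0$ at every critical point. As $\Phi_{ss}<0$, it suffices to find a direction in which the Hessian of $\Phi$ is positive. If $s\le1$, then $\Phi_{\mu\mu}=2\sum|\tau_i|^2/\Lambda_i^3>0$.

If $s>1$, the critical point gives $(v,\theta)\in\cS$ with $q>0$, so Lemma \ref{est} applies. Put $\rho=-\chi/\chi'$. At the critical point,
$$\Lambda_0=|v|^2g'+q\chi',\qquad\nu:=\ip\tau\theta=s\Lambda_0+q\chi .$$
Consider the curve $(t,\mu(t))$ through this point along which $\xi=\Lambda_0/\chi$ is constant. On it $\Lambda_i=(\xi+\sigma_i)\chi(t)$, and so $\Phi$ restricts to
$$\phi(t)=|v|^2+\xi\,t\chi(t)-|v|^2g(t)+\nu\,\frac{\chi(s)}{\chi(t)} .$$
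Differentiating twice, we get $\phi''(s)=2\nu/\rho^2-2\Lambda_0/\rho-|v|^2g''-q\chi''$. Equivalently,
$$\frac{\rho^2}2\phi''(s)=|v|^2\Bigl[(s-\rho)g'-\frac{\rho^2}2g''\Bigr]+q\Bigl[(s-2\rho)\chi'-\frac{\rho^2}2\chi''\Bigr].$$
Since $\chi''<-2\chi'/s$, the second bracket is larger than $\chi'(s-\rho)^2/s\ge0$. The first bracket vanishes if $a=0$. If $a>0$, the series $g'=\sum2k^2a^{-2}/(k^2a^{-2}-s)^2$ shows that $g''\le2g'/\delta$. So the first bracket is at least $g'(s-\rho-\rho^2/\delta)>0$. Thus $\phi''(s)>0$, as required.

All critical points of $M$ are therefore strict local minima, so the global minimum is the only one.

Finally, let $(s,\mu)$ be a critical point with $s>s_*(\mu)$, and put $t=s(\mu)$. Then $f'(s)=f'(t)=\mu$. By the Cauchy--Schwarz inequality, the absolute values of the terms in \eqref{pick} sum to at most $\mu$. The term with $j=1$ is negative. Hence $f(s)-f(t)<\mu(s-t)$, which means $\Phi(s,\mu)>M(\mu)\ge\min M$.
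\end{proof}

\begin{prop}\label{opt}
Almost every point of $N$ is reached by an optimal geodesic which has $s<1$ or belongs to $\cS$. Every geodesic in $\cS$ is optimal.
\end{prop}

\begin{proof}
Suppose the critical point in $D$ has $s=1$. For $i\ge1$ we have $1/\Lambda_i\sim(1-s)/(2\sigma_i)$ there, so the equations $\Phi_\mu=\Phi_s=0$ give
$$|\tau_0|=g'(1)|v|^2+\sum_{i\ge1}\frac{|\tau_i|^2}{2\sigma_i}.$$
Call a generic point \emph{good} if it does not satisfy this equation and is not the end point of a resonant geodesic. Resonant covectors form a null set, so almost every point is good. By (F1) and Lemma \ref{saddle}, the optimal geodesic to a good point is the one given by the critical point in $D$. This proves the first claim.

For the second, it suffices to show that optimal geodesics are dense in $\cS$. We have
$$\Lambda=|v|^2s\psi_a'+(|v|^2-\sigma)\psi_a+\sigma\psi_1+q\chi' .$$
If $q>0$, we can decrease $\Lambda$ by turning $\theta$ slightly towards $\ker S_v$, since $\chi'>0$. If $q=0$, we can decrease it by shortening $\theta$. So the open set $\cS_0\subset\cS$ where $\Lambda<0$ is dense in $\cS$.

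By Fubini's theorem, for almost every $v$ almost all points $(v,\tau)$ are good. Fix such a $v$. Let $U$ be the open set of those $\theta$ with $(v,\theta)\in\cS_0$ that have a non--zero component in every eigenspace of $S_v$. For $\theta\in U$, the end point is generic and $(s,\mu)\in D$. By Lemma \ref{saddle}, the map $\theta\mapsto\tau$ is injective on $U$, hence open by invariance of domain. So the $\theta$ with good end points are dense in $U$, and their geodesics are optimal.
\end{proof}

\section{Fixed points and optimality of geodesics}\label{sec5}

We begin with the dichotomy, for which we allow any sub--Riemannian Carnot group $G$ with Lie algebra $\fg=\fg_1\oplus\dots\oplus\fg_r$. A \emph{symmetry} is a graded automorphism $R$ which is orthogonal on $\fg_1$. Symmetries form a compact group, so there is a graded decomposition
$$\fg=\fh\oplus\fm,\qquad\fh=\ker(R-1),\qquad\fm=\operatorname{im}(R-1).$$
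It satisfies $[\fh,\fh]\subset\fh$, $[\fh,\fm]\subset\fm$ and $\fh_1\perp\fm_1$. The fixed--point set of $R$ is $H=\exp\fh$. The first part of the next proof varies a geodesic by partial dilations. Full dilations are used in a similar way in \cite{LP}.

\begin{thm}\label{thm1}
Let $R$ be a symmetry of a Carnot group of any step.
\begin{enumerate}
\item Suppose $[\fm,\fm]=0$. Let $\gamma:[0,T]\to G$ be a normal or minimizing geodesic from $o$, with $T>0$ and $\gamma(T)\in H$. Then $\gamma$ lies in $H$, and if it is normal, it stays in $H$ for all times. A geodesic contained in $H$ has the same cut time in $H$ as in $G$.
\item Suppose $R^2=1$ and $[\fm,\fm]\ne0$. After multiplying the metric on $\fm_1$ by any sufficiently small positive constant, some minimizing geodesic from $o$ to a point of $H$ leaves $H$. In step two, some normal geodesic from $o$ leaves $H$ and returns to it already for the original metric.
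\end{enumerate}
\end{thm}

\begin{proof}
(1) For $c\in\R$, let $\Delta_c$ be the identity on $\fh$ and multiplication by $c$ on $\fm$. Since $\fm$ is abelian, this defines a graded endomorphism of $G$ that fixes $H$ pointwise. If $\gamma$ has control $u_\fh+u_\fm$, then $\Delta_c\gamma$ has control $u_\fh+cu_\fm$ and the same end points. The derivative of its energy $\frac12\int(|u_\fh|^2+c^2|u_\fm|^2)$ at $c=1$ is $\int|u_\fm|^2$. This derivative vanishes if $\gamma$ is minimizing. It also vanishes if $\gamma$ is normal, because then the differential of the energy factors through the differential of the end--point map. So $u_\fm=0$ on $[0,T]$, and in the normal case for all times, by analyticity. The last claim holds because $\Delta_0$ retracts $G$ onto $H$ without increasing lengths.

(2) Now $0\ne[\fm,\fm]\subset\fh$. Let $d_\ep$ be the distance obtained by multiplying lengths in $\fm_1$ by $\ep\in(0,1]$, and put $\|p\|=\lim_{\ep\to0}d_\ep(o,p)$. This function is subadditive, invariant under inversion and under $R$, and homogeneous under dilations. It is continuous, since $\|p\|\le d_1(o,p)$. Its zero set is thus a closed subgroup $K=\exp\fk$, where $\fk$ is graded, $R$--invariant and contains $\fm_1$.

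Choose a graded complement $\mathfrak c$ of $\fk$. Solving layer by layer, we write each $p\in G$ uniquely as $\exp(c(p))k$ with $c(p)\in\mathfrak c$ and $k\in K$, and the map $c$ is polynomial. We have $\|p\|=\|\exp c(p)\|$, and $\|\exp(\cdot)\|$ is proper on $\mathfrak c$ by homogeneity. For $Y\in\fk$ we have $\|\exp(tY)p\|=\|p\|$. So the polynomial $t\mapsto c(\exp(tY)p)$ is bounded, hence constant. This means $p^{-1}\exp(tY)p\in K$, so $\fk$ is an ideal.

The quotient $\fg/\fk$ is generated by the image of $\fh_1$, so $R$ acts trivially on it. Hence $\fm\subset\fk$ and $[\fm,\fm]\subset\fk\cap\fh$. Choose $p\ne o$ in $K\cap H$. For every $\ep$, a horizontal curve in $H$ from $o$ to $p$ has length at least $d_1(o,p)$. But $d_\ep(o,p)\to0$, so for small $\ep$ the minimizers leave $H$.

In step two, choose an $R$--invariant scalar product on $\fg_2$ and a non--zero $\lambda\in[\fm,\fm]$. Then $J_\lambda$ commutes with $R$ and is non--zero on $\fm_1$, so it rotates some plane in $\fm_1$. For $u(0)\neq0$ in this plane, the solution of \eqref{ham} has $y(t)\in\fh$, while $v(t)$ runs through a circle in $\fm_1$. It leaves $H$ and returns after one turn.
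\end{proof}

\begin{rem}
Part (1) applies to all jet groups $J^k(\R^p,\R^m)$, of step $k+1$, with any $R\in O(m)$ acting on the target and any metric invariant under $R$. Indeed, $\fm$ lies in the abelian ideal tangent to the fibre over $\R^p$. The case $J^1(\R,\R^3)$ gives \cite[Theorems 1 and 2]{HNZ}, and $J^1(\R,\R^m)$ gives \cite[Lemma 3.2]{NZ}.
\end{rem}

We return to groups with two frequencies.

\begin{thm}\label{thm2}
Let $N$ have two frequencies with ratio $a\in[0,1)$. Let $\gamma(t)=(v(t),y(t))$, $t\geq0$, be a geodesic \eqref{ham} other than a line, and put $t_1=2\pi/|\lambda|$.
\begin{enumerate}
\item If $N$ is of type I, or if it is of type II and $\sigma(v(t_1))=0$, then $t_{cut}=t_1$.
\item Otherwise $t_1<t_{cut}<\sqrt{2.1}\,t_1$, and $t_{cut}$ is the first solution $t>t_1$ of
\begin{equation}\label{cuteq}
\Bigl(h\bigl(\tfrac{|\lambda|t}2\bigr)-h\bigl(\tfrac{a|\lambda|t}2\bigr)\Bigr)\Bigl(\sigma(v(t))-|P_\lambda v(t)|^2\Bigr)=t\,\ip\lambda{y(t)} .
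\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
After reparametrization on $[0,1]$, the segment $\gamma|_{[0,t]}$ has $\theta=t\lambda/2\pi$ and $s=(t/t_1)^2$. Put $\cS=\emptyset$ in type I. We first show that a geodesic on $[0,1]$ other than a line is optimal if and only if
\begin{equation}\label{criterion}
s\le1\qquad\text{or}\qquad(v,\theta)\in\cS .
\end{equation}
Sufficiency is contained in Propositions \ref{nonres}, \ref{res} and \ref{opt}.

For necessity we need two observations. First, almost every point is reached by an optimal geodesic satisfying \eqref{criterion}. In type II this is Proposition \ref{opt}. In type I, $S_v$ is invertible for almost every $v$. Then $2\ip\tau\theta-\ip{\Psi_v(|\theta|^2)\theta}\theta$ tends to $-\infty$ as $|\theta|\to1^-$, and its maximum in the open unit ball solves \eqref{end}.

Second, condition \eqref{criterion} passes to limits that are not lines. Indeed, if a limit of elements of $\cS$ has $s>1$, then it has $s<b$ by Lemma \ref{est}, and $\Lambda$ is continuous there.

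Now let $\gamma$ be optimal on $[0,1]$, and let $0<t<1$. Approximate $\gamma(t)$ by end points of optimal geodesics satisfying \eqref{criterion}. Their lengths and their values of $s$ are bounded, so a subsequence of their covectors converges. By (F3) and Lemma \ref{abn}, the limit is the covector of $\gamma|_{[0,t]}$. So this segment satisfies \eqref{criterion}, and we let $t\to1$.

This proves the theorem in type I. In type II, it shows that $t_1\le t_{cut}<\sqrt{2.1}\,t_1$. By \eqref{end} and \eqref{Lambda},
\begin{equation}\label{sLambda}
s\Lambda=\ip\tau\theta+s\chi(s)\bigl(\sigma(v)-|P_\theta v|^2\bigr),
\end{equation}
so \eqref{cuteq} is the equation $\Lambda=0$ for $\gamma|_{[0,t]}$.

Suppose $\sigma(v(t_1))=0$, and apply Proposition \ref{res} to $\gamma|_{[0,t_1]}$. As $\rank B_v<n$, there is a unit vector $\zeta\in E_\theta$ with $B_v^T\zeta=0$. If $\ip z\zeta\ne0$, reflecting $z$ in $\zeta^\perp$ gives another optimal geodesic with the same end point. If $\ip z\zeta=0$, the derivative of the end point with respect to $z$ in the direction $\zeta$ vanishes, so $t_1$ is conjugate. In both cases $t_{cut}=t_1$ by (F2).

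Suppose $\sigma(v(t_1))>0$. As $t\to t_1^+$, we have $P_\theta v\to0$ and $\chi\to-\infty$. So $\Lambda\to-\infty$ by \eqref{sLambda}, and $t_{cut}>t_1$. For $t\in(t_1,t_{cut}]$ the segment $\gamma|_{[0,t]}$ lies in $\cS$. At $t_{cut}$ we have $\Lambda=0$, since otherwise \eqref{criterion} would hold for a longer time.

It remains to exclude an earlier zero. Assume $\Lambda=0$ at some $t\in(t_1,t_{cut}]$, and take a unit vector $\zeta$ with $S_v\zeta=\sigma(v)\zeta$. Then $(\mu+\Psi_v(s))\zeta=0$. For fixed $v$, the functions $s$, $q$ and $\mu$ of $\theta$ are invariant under reflection in $\zeta^\perp$. If $\ip\theta\zeta\ne0$, this reflection gives another geodesic with the same end point and length, by \eqref{end} and Lemma \ref{abn}. If $\ip\theta\zeta=0$, the derivative of $\tau$ in the direction $\zeta$ vanishes, so $t$ is conjugate. In both cases $t=t_{cut}$ by (F2).
\end{proof}

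\begin{rem}
Equation \eqref{cuteq} is explicit in the initial covector. We have $v(t)=\int_0^te^{rJ_\lambda}u(0)\,dr$, and for $|u(0)|=1$ and $c=|P_\lambda u(0)|^2$ the right--hand side equals
$$\tfrac12t^2\bigl(1-c\sinc(|\lambda|t)-(1-c)\sinc(a|\lambda|t)\bigr).$$
\end{rem}

By the cut locus we mean the set of all points $\gamma(t_{cut})$. We denote by $S_v^\dagger$ the Moore--Penrose inverse of $S_v$, and by $\tau_0$ the component of $\tau=2\pi y$ in $\ker S_v$.

\begin{cor}\label{cutlocus}
In type I, the cut locus of $o$ consists of the points with
\begin{equation}\label{cut1}
\rank S_v<n,\qquad\tau_0\ne0,\qquad|\tau_0|\ge g'(1)|v|^2+\tfrac12\ip{S_v^\dagger\tau}\tau .
\end{equation}
In type II, it consists of the points \eqref{cut1} and the points with
\begin{equation}\label{cut2}
\tau=\chi(|\theta|^2)\,(S_v-\sigma(v))\,\theta\qquad\text{for some }(v,\theta)\in\cS\text{ with }\Lambda=0 .
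\end{equation}
\end{cor}

\begin{proof}
By Lemma \ref{types}, the cut points in case (1) of Theorem \ref{thm2} are the points \eqref{endres} with $\rank S_v<n$, where the geodesic is not a line. The last condition means that the coefficient of $\theta$ is positive. The first summand in \eqref{endres} is $\tau_0$, and $\theta$ is an arbitrary unit vector in $\ker S_v$. The map $B_v^T:E_\theta\to Z$ has the same image as $S_v$ and a non--zero kernel. So on the solutions of $B_v^Tz=\tau-\tau_0$, the quantity $|z|^2$ takes exactly the values in $[\ip{S_v^\dagger\tau}\tau,\infty)$. This gives \eqref{cut1}. Case (2) and \eqref{end} give \eqref{cut2}.
\end{proof}

For Reiter--Heisenberg groups, \eqref{cut1} is the set found in \cite[Theorem 1.2]{MM24}. We conclude with the groups of Proposition \ref{models}.

\begin{thm}\label{thm3}
Consider geodesics from the origin in $N_{\alpha,\beta}$, and write $v=(x,\ell)$.
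\begin{enumerate}
\item The implication ``if a geodesic meets $C_\fn$ at a positive time, then it is contained in $C_\fn$'' holds if and only if $\beta=0$.
\item If $\alpha\ge\beta$, every geodesic other than a line has cut time $2\pi/|\lambda|$. For $\alpha=\beta$, the cut locus is $\{(0,0,y):y\ne0\}$. For $\alpha>\beta$, it consists of these points and of the points $(0,\ell,y)$ with $\ell\times y\ne0$ and
$$\frac{|\ell\times y|}{|\ell|}\ge\frac{g'(1)}{2\pi}|\ell|^2+\pi\frac{\ip\ell y^2}{|\ell|^4}.$$
\item If $\alpha<\beta$, every geodesic not contained in $C_\fn$ returns to $C_\fn$, and the time of its first return is its cut time. The cut locus is
$$\bigl\{(x,\ell,y)\in C_\fn:\ y\ne0,\ \ 2\pi|y|\ge|v|^2\sqrt{s_v}\,g'(s_v)\bigr\}.$$
Here $s_v=1$ if $\ell=0$. Otherwise $s_v$ is the unique zero in $(1,b)$ of $F(s)=|v|^2g'(s)+|\ell|^2\chi(s)$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) For $\beta=0$, the subalgebra $\{x=0\}$ is abelian, so Theorem \ref{thm1} applies to every rotation. For $\beta>0$, take $\lambda\neq0$ and $u(0)=(0,\ell_0)$ with $0\neq\ell_0\perp\lambda$. Then $\ell(t)$ runs through a circle in $\lambda^\perp$, and $y(t)$ is a non--zero multiple of $\lambda$ for $t>0$. This geodesic meets $C_\fn$ only after whole turns.

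(2) This is Theorem \ref{thm2} and \eqref{cut1} for the operators $S_v$ of Proposition \ref{models}.

(3) For $\ell\ne0$, the function $F=|v|^2s\psi_a'+x^2\psi_a+|\ell|^2\psi_1$ increases from $-\infty$ to $+\infty$ on $(1,b)$, so $s_v$ is well defined. The points \eqref{cut1} have $\ell=0$ and are exactly the stated ones with $\ell=0$. The points \eqref{cut2} have $\ell\ne0$ and $\tau\in\ker S_v=\R\ell$. Thus the cut locus lies in $C_\fn$.

Let a geodesic other than a line reach a point of $C_\fn$ at time $1<t_{cut}$. We claim that $P_\theta w=0$. If $\ell=0$, then $S_v=0$, so $s<1$ by \eqref{criterion}, Lemma \ref{est} and Theorem \ref{thm2}(1). Then $P_\theta v=0$ gives $P_\theta w=0$.

If $\ell\ne0$, then $\tau\in\ker S_v$. For $s=1$, formula \eqref{endres} gives $B_v^Tz=0$. Hence $z=0$, because $B_v$ is onto. For $s\ne1$, the operator $\mu+\Psi_v(s)$ acts on $\ell^\perp$ as $\Lambda$, which is positive for $s<1$ and negative for $s>1$. So $\theta\in\ker S_v$ by \eqref{end}, and again $P_\theta w=0$.

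Such a geodesic stays in the subgroup $\{\ell,y\in\R\theta\}\subset C_\fn$. Lines lie in $C_\fn$ as well. This proves the statement about the first return.

Finally, fix $v$ with $\ell\ne0$. The geodesics with $P_\theta w=0$ and $0<s<b$ have $\theta\in\R\ell$ and $\tau=|v|^2g'(s)\theta$. For $s>1$ they have $\Lambda=F(s)$. If $a=0$, they are lines. If $a>0$, they have $t_{cut}>1$ exactly when $s<s_v$, and $\sqrt s\,g'(s)$ is increasing. Hence the points of $C_\fn$ over $v$ that some geodesic reaches before its cut time are those with $\tau=0$ or $|\tau|<|v|^2\sqrt{s_v}\,g'(s_v)$. By (F3) these are not cut points, and by (F1) all the others are.
\end{proof}

\end{document}
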